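# How many states does a nonlinear generalized KYP lemma need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Kalman-Yakubovich-Popov (KYP) lemma certifies a low-frequency property of a linear system exactly, using only the state of that system. Van den Eijnden and Chaffey took this lemma as the model for sufficient conditions for mixed properties of nonlinear systems. We determine how much of its necessity can be recovered when the frequency band is encoded by a quadratic form in the input and the $k$ states of a linear filter. For single-input single-output systems that are globally Lipschitz and incrementally exponentially stable, dissipativity on band-limited inputs is equivalent to a family of dissipation inequalities with loss $O(e^{-\pi\sqrt{k/2}})$. We construct one second-order system for which this loss is optimal up to a power of $k$. In the worst case, a loss $\varepsilon$ therefore requires $(2/\pi^2+o(1))\log^2(1/\varepsilon)$ filter states. Without the global Lipschitz condition, filters of every order can be useless.

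## I. Introduction

Many physical systems are passive for slow inputs and lose this property for fast ones, where their gain is small. Stability theorems for such *mixed* systems were given in [1]–[3]. To apply them, one has to verify an input-output inequality that holds for only some inputs.

For linear time-invariant (LTI) systems, the generalized KYP lemma [4]–[6] does this without conservatism. It adds to the supply rate a quadratic function whose integral is non-positive for low-frequency inputs. Van den Eijnden and Chaffey [7] carried this device over to nonlinear systems. Their conditions are sufficient, and they leave the choice of the added functions open. It is natural to ask whether functions of the kind used in the linear lemma always exist.

Several other extensions are known. Zhang et al. [8] treat linear parameter-varying systems. Krebbekx, Tóth and Das [9] combine the lemma with integral quadratic constraints to obtain nonlinear Bode diagrams. Moreschini and Scandella [10] characterize dissipativity along a prescribed family of periodic inputs. We know of no earlier result that determines how large a certificate must be for a nonlinear system and all band-limited inputs.

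This paper answers that question for quadratic functions of linearly filtered signals. For globally Lipschitz, incrementally exponentially stable systems, we prove a converse theorem whose loss decays root-exponentially in the filter order. Our main result is a lower bound with the same exponent, including its constant, for a fixed system with two states. Thus, unlike in the linear case, the order of the system does not bound the order of the certificate.

Several ingredients are classical. Frequency weights are standard in the theory of integral quadratic constraints [11], and our storage function is the available storage of Willems [12]. The filter is essentially an elliptic filter, built from Zolotarev's rational functions [13]. The lower bound ends with an integral estimate of Newman [14]. The main new step is the construction of a system that is passive for *every* band-limited input, yet forces any certificate to solve Zolotarev's extremal problem almost optimally.

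Section II formulates the problem and collects preliminaries. Section III contains the two theorems, each followed by an example, and Section IV concludes. The lower bound is proved in the Appendix.

**Notation.** We write $\mathcal L_2$ for the real square-integrable signals on $\mathbb R$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Integrals without limits are over $\mathbb R$. The subspace $\mathcal B_\lambda$ consists of the signals whose Fourier transform $\hat u$ vanishes outside $[-\lambda,\lambda]$, and $\mathcal B=\mathcal B_1$. The degree of a rational function is the larger of the degrees of its numerator and denominator. We put $s_+=\max(s,0)$ and

$$\omega(X)=\sqrt{\frac{1+X}{1-X}},\qquad -1<X<1 .$$

Logarithms are natural, and $C$ is a positive constant that may change from line to line.

## II. Problem statement

### A. System setting

We study systems

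$$\dot x=f(x,u),\qquad y=g(x,u),\tag{1}$$

with $x(t)\in\mathbb R^n$, scalar $u$ and $y$, and $f(0,0)=0$, $g(0,0)=0$.

**Assumption 1.** The maps $f$ and $g$ are globally Lipschitz. There are $M,\alpha>0$ such that any two solutions with the same input satisfy $|x(t)-\bar x(t)|\le Me^{-\alpha(t-s)}|x(s)-\bar x(s)|$ for $t\ge s$.

If $\bar x$ instead solves $\dot{\bar x}=f(\bar x,u)+\Delta$, then

$$|x(t)-\bar x(t)|\le Me^{-\alpha(t-s)}|x(s)-\bar x(s)|+M\int_s^te^{-\alpha(t-\tau)}|\Delta(\tau)|\,d\tau .\tag{2}$$

To see this, partition $[s,t]$ and restart (1) from $\bar x(t_i)$ at each node $t_i$. By Grönwall's inequality, consecutive restarted solutions differ at $t_{i+1}$ by at most $(1+o(1))\int_{t_i}^{t_{i+1}}|\Delta|$ as the mesh tends to zero. Propagating these differences to time $t$ and summing gives (2).

By (2), for $u\in\mathcal L_2$ the solutions with $x(-\tau)=0$ converge as $\tau\to\infty$ to the unique solution with $x(-\infty)=0$. We call it the *response* to $u$. It tends to zero at $+\infty$, and the maps $u\mapsto x$ and $u\mapsto y$ are Lipschitz on $\mathcal L_2$. We use the whole time axis because a nonzero band-limited signal cannot vanish on a half-line.

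### B. Problem formulation

Fix a symmetric $2\times2$ matrix $\Theta$ and write $\xi=[u,y]^\top$. Rescaling time, we take the cut-off frequency to be one.

**Definition 1.** System (1) is *band dissipative* if $J(u):=\langle\xi,\Theta\xi\rangle\ge0$ for all $u\in\mathcal B$. It is *band passive* if this holds with $\xi^\top\Theta\xi=2uy$.

**Definition 2.** A *selector of order $k$* is a filter $\dot z=Az+Bu$, with $A$ Hurwitz and $\dim z\le k$, together with a quadratic form $W(z,u)$ such that

$$\int W\,dt\le0\quad\text{for all }u\in\mathcal B.\tag{3}$$

It gives a *certificate with loss $\varepsilon\ge0$* if some continuous $S(x,z)$ with $S(0,0)=0$ satisfies

$$\dot S\le W+\xi^\top\Theta\xi+\varepsilon u^2\tag{4}$$

in integrated form along every response. We write $\varepsilon_k$ for the infimum of the losses at order $k$.

Inequality (4) has the form used in [7, Theorem 1], applied to the system together with the filter. That theorem allows arbitrary locally Lipschitz functions of $(x,\dot x)$ in the role of $W$. Some restriction is needed for a meaningful converse. Whenever $u$ is a locally Lipschitz function of $(x,\dot x)$, one could take $W=-\xi^\top\Theta\xi$, and (3) would merely restate the property to be proved. In Definition 2, condition (3) can be checked without reference to the nonlinearity. Indeed,

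$$\int W\,dt=\frac1{2\pi}\int m(\omega)|\hat u(\omega)|^2d\omega ,$$

where the *symbol* $m$ is a bounded rational function of $\omega^2$ of degree at most $k$. Condition (3) says that $m\le0$ on $[-1,1]$.

We will test certificates with periodic inputs. Suppose that the state equation is linear and stable, and that $g$ is locally Lipschitz. Apply a bounded periodic input on $[0,\tau]$ and zero input elsewhere, and integrate (4) over $\mathbb R$. The transients contribute $O(1)$. Dividing by $\tau\to\infty$ shows that, in periodic steady state,

$$\operatorname{mean}\big(W+\xi^\top\Theta\xi+\varepsilon u^2\big)\ge0.\tag{5}$$

### C. The linear case and two facts on rational functions

**Lemma 1** ([4]; see also [6, Theorem 3]). *A stable controllable LTI system is band dissipative if and only if there are symmetric matrices $P$ and $Q\succeq0$ such that, along all solutions,*

$$\tfrac{d}{dt}x^\top Px\le\dot x^\top Q\dot x-x^\top Qx+\xi^\top\Theta\xi .$$

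Taking $z$ to be a copy of $x$ gives $\varepsilon_n=0$ in the linear case. The next two lemmas govern the nonlinear case.

**Lemma 2** (Zolotarev). *Let $\ell\ge1$ be an integer and $\delta=4e^{-\pi\sqrt\ell}$. There are at most $\ell$ numbers $\mu_i\in[\delta,1]$ such that*

$$R(X):=\prod_i\Big(\frac{\mu_i+X}{\mu_i-X}\Big)^2\le\delta\quad\text{on }[-1,-\delta].$$

*Proof.* By [13, Corollary 3.2, the bound following it, and Theorem 3.3], there is a rational function $r$ of degree at most $\ell$ with $r(-X)=1/r(X)$ and

$$|r|^2\le4\exp\big(-\pi^2\ell/\log(4/\delta)\big)=\delta\quad\text{on }[-1,-\delta].$$

The symmetry forces $r^2$ to be a product of the stated form with complex $\mu_i$. Replacing $\mu_i$ by the point of $[\delta,1]$ nearest to $|\mu_i|$ does not increase the modulus of its factor on $[-1,-\delta]$. ∎

**Lemma 3** (Newman [14]). *If $\rho\not\equiv0$ is rational of degree at most $K$, then*

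$$\int_0^\infty\Big|\log\Big|\frac{\rho(X)}{\rho(-X)}\Big|\Big|\frac{dX}X\le\pi^2K .$$

*Proof.* The logarithm is a sum of at most $2K$ terms $\pm\log|(X+\mu)/(X-\mu)|$ with $\mu\ne0$. Replacing $\mu$ by $|\mu|$ does not decrease the absolute value of such a term. After scaling $X$, each term therefore contributes at most

$$\int_0^\infty\log\Big|\frac{X+1}{X-1}\Big|\frac{dX}X=4\sum_{i\ge0}\frac1{(2i+1)^2}=\frac{\pi^2}2 .\qquad∎$$

## III. Main results

Theorem 1 shows that selectors of the form in Lemma 1 suffice up to a small loss. Theorem 2 shows that no choice of selectors achieves a better exponent.

### A. A converse through storage functions

**Theorem 1.** *Under Assumption 1, the following are equivalent.*

1. *System (1) is band dissipative.*
2. *There is a constant $C$ with the following property. For every $k\ge2$ there are a stable strictly proper filter of order at most $k$, with input $u$, state $z$ and scalar output $p$, and a locally Lipschitz $S(x,z)$ with $S(0,0)=0$, such that*
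$$\dot S\le\dot p^2-p^2+\xi^\top\Theta\xi+Ce^{-\pi\sqrt{k/2}}\,u^2 .$$
3. *$\varepsilon_k\to0$ as $k\to\infty$.*

*Proof.* By Parseval's identity, $W=\dot p^2-p^2$ satisfies (3), so 2) implies 3). Integrating (4) over $\mathbb R$ gives $J(u)\ge-\varepsilon\|u\|^2$ on $\mathcal B$, so 3) implies 1).

Assume 1). Put $\ell=\lfloor k/2\rfloor$, $\delta=4e^{-\pi\sqrt\ell}<1/5$ and $\lambda=1+3\delta$.

*Step 1: widening the band.* Let $v\in\mathcal B_\lambda$ have response $x$. The slower input $\tilde v(t)=v(t/\lambda)$ lies in $\mathcal B$. If $\tilde x$ is its response, then $\bar x(t)=\tilde x(\lambda t)$ satisfies

$$\dot{\bar x}=f(\bar x,v)+3\delta f(\bar x,v),\qquad\|\bar x\|\le C\|v\|.$$

Hence $\|\bar x-x\|\le C\delta\|v\|$ by (2). The total supply of the pair $(v,g(\bar x,v))$ is $J(\tilde v)/\lambda\ge0$. It follows that $J(v)\ge-C\delta\|v\|^2$.

Now split any $u\in\mathcal L_2$ as $u=v+w$, with $v\in\mathcal B_\lambda$ and $w\perp\mathcal B_\lambda$. Since $|J(u)-J(v)|\le C\|u\|\|w\|$, we obtain

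$$J(u)\ge-C_1\big(\delta\|u\|^2+\delta^{-1}\|w\|^2\big),\tag{6}$$

with $C_1>0$ independent of $k$.

*Step 2: the filter.* The function $R$ of Lemma 2 is at least $1/\delta$ on $[\delta,1]$. It is increasing on $[-\delta,\delta]$, and $R(0)=1$. Choose $X_0\in[-\delta,0)$ with $R(X_0)=\delta$, and define

$$\beta=\frac{1-X_0}{1+X_0},\qquad X=\frac{\omega^2-\beta}{\omega^2+\beta},\qquad m_0(\omega)=\frac{R(X)-\delta}{1+\delta R(X)}.$$

The frequencies $0$ and $1$ correspond to $X=-1$ and $X=X_0$. Moreover, $X\ge\delta$ for $|\omega|\ge\lambda$, because $\beta\le(1+\delta)/(1-\delta)\le\lambda$. Thus $m_0$ is a bounded rational function of $\omega^2$ of degree at most $2\ell$, with

$$-\delta\le m_0\le0\ \ (|\omega|\le1),\qquad m_0\ge0\ \ (|\omega|\ge1),\qquad m_0\ge\frac1{4\delta}\ \ (|\omega|\ge\lambda).$$

The function $m_0/(\omega^2-1)$ is non-negative, bounded and strictly proper. Spectral factorization gives a real stable strictly proper $H$ of order at most $2\ell$ with

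$$(\omega^2-1)|H(j\omega)|^2=4C_1m_0(\omega).$$

Let $p=Hu$. Then $\int(\dot p^2-p^2)\,dt\ge-4C_1\delta\|u\|^2+C_1\delta^{-1}\|w\|^2$. Together with (6), this shows that the supply rate $s=\dot p^2-p^2+\xi^\top\Theta\xi+6C_1\delta u^2$ satisfies

$$\int s\,dt\ge C_1\delta\|u\|^2\quad\text{for all }u\in\mathcal L_2.\tag{7}$$

*Step 3: the storage function.* Let $I(\chi,u)=\int_0^\infty s\,dt$ for the solution with initial state $(x(0),z(0))=\chi$. By (2) and stability of the filter,

$$|I(\chi,u)-I(\chi',u)|\le C_k|\chi-\chi'|\big(|\chi|+|\chi'|+\|u\|\big).\tag{8}$$

With (7), this gives

$$I(\chi,u)\ge C_1\delta\|u\|^2-C_k|\chi|(|\chi|+\|u\|),\qquad I(\chi,0)\le C_k|\chi|^2.$$

Hence $S(\chi)=-\inf_uI(\chi,u)$ is finite, $S(0)=0$, and the infimum may be restricted to $\|u\|\le C_k'|\chi|$. By (8), $S$ is locally Lipschitz. Concatenating inputs gives

$$S(\chi(t_1))-S(\chi(t_0))\le\int_{t_0}^{t_1}s\,dt .$$

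Since $\delta\le Ce^{-\pi\sqrt{k/2}}$, this proves 2). ∎

The standing assumption in [7] is $\mathcal L_2$-stability. This is not enough for Theorem 1, even for smooth systems with finite gain.

**Example 1** (No filter helps). Consider

$$\ddot q+2\dot q+q=u,\qquad y=g(\zeta),\qquad\zeta=(q,\dot q,u),\tag{9}$$

with state $x=(q,\dot q)$. For $i\ge1$, let $\Gamma_i$ be the closed curve traced by $\zeta$ when $q=20i+\cos2t$. Let $b_i:\mathbb R^3\to[0,1]$ be smooth, equal to one on $\Gamma_i$, and supported within distance $\tau_i\le1$ of it. Put $g=u(1-2\sum_ib_i)$. Then $g$ is smooth and $|y|\le|u|$. We show that, for small enough $\tau_i$, this system is band passive and yet $\varepsilon_k=2$ for every $k$.

Fix $i$. Take a Schwartz function $\phi$ with $\hat\phi=1$ on $[-1,1]$ and $\hat\phi=0$ outside $[-3/2,3/2]$. For $u\in\mathcal B$ we have $q=\phi*q$. The numbers

$$N_l=\int\frac{q(t)^2}{1+(t-l)^2}\,dt,\qquad l\in\mathbb Z,$$

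have sum at most $C\|u\|^2$. If $\zeta$ comes within distance one of $\Gamma_i$ during $[l,l+1]$, then $N_l\ge c_0$ for an absolute constant $c_0>0$, by Cauchy–Schwarz applied to $q=\phi*q$.

Let $\theta_N(\tau)$ be the supremum, over inputs in $\mathcal B$ with $N_0\le N$, of the time in $[0,1]$ that $\zeta$ spends within distance $\tau$ of $\Gamma_i$. We claim that $\theta_N(\tau)\to0$ as $\tau\to0$. Otherwise, take a violating sequence and a weak limit $q_\infty$ in the weighted space defining $N_0$. The identity $q=\phi*q$ gives pointwise convergence of all derivatives, and $q_\infty=\phi*q_\infty$ is entire. The limit trajectory lies on $\Gamma_i$ for a set of times of positive measure. By analyticity, the equations

$$\ddot q+4(q-20i)=0,\qquad(q-20i)^2+\dot q^2/4=1$$

then hold identically for $q_\infty$. So $q_\infty$ has a nonzero component at frequency $2$, contradicting $q_\infty=\phi*q_\infty$.

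Counting intervals with $N_l>N$ and $N_l\le N$ separately, the total time spent within distance $\tau$ of $\Gamma_i$ is at most

$$C\big(1/N+\theta_N(\tau)/c_0\big)\|u\|^2 .$$

Since $u$ is bounded near $\Gamma_i$, we can choose $N$ and then $\tau_i$ so that $\int u^2b_i(\zeta)\,dt\le2^{-i-1}\|u\|^2$ on $\mathcal B$. Summing over $i$ proves band passivity.

On $\Gamma_i$ we have $y=-u$, and $u$ is $20i$ plus a sinusoid of amplitude $5$. Since $m(0)\le0$, inequality (5) gives $(2-\varepsilon)\operatorname{mean}(u^2)\le\frac{25}2m(2)$. Letting $i\to\infty$ yields $\varepsilon\ge2$. The loss $2$ is already achieved by $S=W=0$.

### B. A matching lower bound

**Theorem 2.** *There are a constant $c_*>0$ and a globally Lipschitz function $g$, equal to $u$ outside a compact set, such that system (9) satisfies Assumption 1, is band passive, and has*

$$\varepsilon_k\ge c_*\,k^{-11}e^{-\pi\sqrt{k/2}}\qquad\text{for all }k\ge1 .$$

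*The bound remains valid if the filter is driven by $(x,u,y)$ and $W$ is a quadratic form in $(x,z,u,y)$, provided that (3) holds with any $\mathcal L_2$ signal substituted for $y$.*

The proof is in the Appendix. The extended class contains every form $\dot\chi^\top Q\dot\chi-\chi^\top Q\chi$ with $Q\succeq0$, where $\chi$ is the joint state of (9) and a filter driven by $u$.

By Theorem 1, every band dissipative system satisfying Assumption 1 has a certificate with loss $\varepsilon$ and order

$$k=\Big(\frac2{\pi^2}+o(1)\Big)\log^2\frac1\varepsilon\qquad(\varepsilon\to0).\tag{10}$$

By Theorem 2, the constant $2/\pi^2$ cannot be lowered.

The bound also applies to systems with a strict margin. Replace the output in Theorem 2 by $y+\varepsilon u/2$. The new system satisfies $2\langle u,y\rangle\ge\varepsilon\|u\|^2$ on $\mathcal B$, but a passivity certificate with zero loss needs the order (10). This is relevant to the interconnection theorem [7, Theorem 2], which allows no shortage of passivity.

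The system in Theorem 2 is designed to attain the sharp constant. Growth of order $\log^2(1/\varepsilon)$ already occurs for a first-order piecewise linear system with the same state equation as [7, Example 1].

**Example 2** (Two dead zones). Let $\operatorname{dz}(s)=\operatorname{sign}(s)(|s|-1)_+$, and consider

$$\dot x=-x+u,\qquad y=\operatorname{dz}(x)-\tfrac1{\sqrt2}\operatorname{dz}\big(u/\sqrt2\big).$$

This system satisfies Assumption 1. To see that it is band passive, expand $(1+j\omega)e^{-j\pi\omega/4}$ in a Fourier series on $[-1,1]$. For $u\in\mathcal B$ this gives a classical interpolation formula [15, Ch. 11]:

$$\frac{u(t)}{\sqrt2}=\sum_{i\in\mathbb Z}\frac{(-1)^i}{2t_i^2}\,x(t+t_i),\qquad t_i=i\pi+\frac\pi4,\qquad\sum_i\frac1{2t_i^2}=1 .$$

The function $\Phi(s)=s\operatorname{dz}(s)$ is even and convex, and $\int\dot x\operatorname{dz}(x)\,dt=0$. Jensen's inequality therefore yields

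$$\langle u,y\rangle=\int\Phi(x)\,dt-\int\Phi(u/\sqrt2)\,dt\ge0 .$$

Now apply (5) to $u=a\cos\omega t$. For $|a|\le1$ the output is zero, so $m(\omega)\ge-\varepsilon$. As $a\to\infty$ we have $y=x-u/2+O(1)$, so

$$m(\omega)\ge\frac{\omega^2-1}{\omega^2+1}-\varepsilon .$$

Thus $\rho(X)=m(\omega(X))$ satisfies $|\rho(-X)|\le\varepsilon$ and $\rho(X)\ge X-\varepsilon$ on $(0,1)$. No rational function does so for $\varepsilon=0$. For $0<\varepsilon<1/2$, Lemma 3 gives

$$\pi^2k\ge\int_{2\varepsilon}^1\log\frac X{2\varepsilon}\,\frac{dX}X=\frac12\log^2\frac1{2\varepsilon}.$$

Hence $\varepsilon_k\ge\frac12e^{-\pi\sqrt{2k}}$.

For this system, zero loss remains impossible if $W(z,u)$ may be any real-analytic function with $W(0,0)=0$ that satisfies (3) for Schwartz inputs. Suppose otherwise. The steady-state mean $\overline W(a,\omega)$ of $W$ under $a\cos\omega t$ is real-analytic in $(a,\omega)$. By (5), it is non-negative for $|a|\le1$.

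Take a band-limited Schwartz function $\phi\not\equiv0$ with $|\phi|\le1$. For $0<\omega<1$ and large $\tau$, the input $\phi(t/\tau)\cos\omega t$ lies in $\mathcal B$. Its filter state differs from $\phi(t/\tau)$ times the periodic steady state by $O(1)$ in $L_1$ norm. Dividing (3) by $\tau\to\infty$ therefore gives $\int\overline W(\phi(s),\omega)\,ds\le0$. So $\overline W$ vanishes on an open set, and hence everywhere. This contradicts (5) for $\omega>1$ and large $a$. In particular, no polynomial $W$, of any degree and on any filter, gives an exact certificate.

## IV. Conclusions

For globally Lipschitz, incrementally exponentially stable systems, the generalized KYP lemma keeps its necessity in an approximate form. Quadratic selectors of order $k$ achieve a loss $O(e^{-\pi\sqrt{k/2}})$, and a second-order system shows that this is optimal up to a power of $k$. Under $\mathcal L_2$-stability alone, even the approximate converse fails.

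We have not determined the exact power of $k$. It also remains open whether bounds on higher derivatives of $f$ and $g$ lower the constant $2/\pi^2$.

## Appendix: Proof of Theorem 2

The system is built around two families of periodic orbits. On the first, the input is in the band and the output is zero, which forces the symbol to be small in the band. On the second, the input has a very weak harmonic just outside the band and the output is slightly negative, which forces the symbol to be very large there. The work lies in showing that band-limited inputs cannot exploit the second family.

In parts A–C, the constants $C$ and those implied by $O(\cdot)$ are absolute. In particular, they do not depend on the integer $h_0$, which is taken sufficiently large.

### A. The system

For each integer *level* $h\ge h_0$, put

$$\sigma=h^{-5},\qquad\eta=h^{-2}e^{-h},\qquad\gamma=\tfrac1{10}h^{-21}e^{-h},$$

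$$\mathcal X_h=\{e^{-s}:s=1,\ 1+h^{-2},\ 1+2h^{-2},\dots,h\}.$$

This grid has at most $h^3$ points. To each $X\in\mathcal X_h$ attach two periodic functions:

- Type A: $q=c+\sigma\cos(\omega(-X)t)$.
- Type B: $q=c+\sigma(\cos\nu t+\eta\cos2\nu t)$, where $2\nu=\omega(X)$.

Note that $\omega(-X)<1$ and $1+e^{-h}\le2\nu\le2$.

Give every function its own offset $c$, so that the intervals $[c-20\sigma,c+20\sigma]$, over all levels, are disjoint subsets of $[2,3]$. This is possible because their total length is at most $80\sum_{h\ge h_0}h^{-2}<1$.

With $u=q+2\dot q+\ddot q$, each function traces a closed curve $\Gamma$ in $\zeta$-space, within distance $8\sigma$ of $(c,0,c)$. Let $\mathcal G$ be the union of these curves and $D(\zeta)=\min\{1,\operatorname{dist}(\zeta,\mathcal G)\}$. The choice of offsets ensures that

$$\operatorname{dist}(\zeta,\Gamma)\le\sigma\quad\Longrightarrow\quad D(\zeta)=\operatorname{dist}(\zeta,\Gamma)\ \text{ and }\ 2\le u\le3.\tag{11}$$

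Define

$$g(\zeta)=uD(\zeta)-\sum_{\Gamma\text{ of type B}}\gamma\Big(1-\frac{10}\sigma\operatorname{dist}(\zeta,\Gamma)\Big)_+,\tag{12}$$

where $\sigma$ and $\gamma$ belong to the level of $\Gamma$.

The summands are non-negative and $1$-Lipschitz, with disjoint supports. Their sum is thus their supremum and is $1$-Lipschitz. As $\mathcal G$ is bounded, $g$ is globally Lipschitz and equals $u$ outside a compact set. Also $g(0)=0$, and Assumption 1 holds. On curves of type A we have $y=0$, and on curves of type B we have $y=-\gamma$.

### B. Time spent near a curve of type B

**Lemma 4.** *For every $u\in\mathcal B$ and every curve $\Gamma$ of type B and level $h$,*

$$\operatorname{meas}\{t:\operatorname{dist}(\zeta(t),\Gamma)\le\sigma/10\}\le Ch^{16}e^h\int u^2D(\zeta)\,dt .$$

*Proof. Step 1: large excursions.* Multiply the transfer functions from $u$ to $\zeta$ and $\dot\zeta$ by a smooth compactly supported function equal to one on $[-1,1]$. This shows that $|\zeta|+|\dot\zeta|\le\kappa*|u|$ for all $u\in\mathcal B$, with a fixed integrable $\kappa\ge0$. Put

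$$N=4\int\kappa,\qquad E=(|\zeta|+|\dot\zeta|-N)_+,\qquad F=u^2D(\zeta)+E .$$

Then $E\le\kappa*(|u|-4)_+$. Since $D=1$ where $|u|\ge4$, we have $(|u|-4)_+\le u^2D$. Hence

$$\int F\,dt\le C\int u^2D\,dt.\tag{13}$$

*Step 2: a window.* Put $d=e^{-h}$ and $T=12h/d$. Let $\psi(t)$ be the probability density proportional to $(\sin s/s)^{2h}$, where $s=3t/T$. Its spectrum lies in $[-d/2,d/2]$, so $0\le\psi\le d$ by Fourier inversion. The estimates

$$\int\Big(\frac{\sin s}s\Big)^{2h}ds\ge h^{-1/2},\qquad\int_{|s|>3}s^{-2h}ds=\frac{6\cdot9^{-h}}{2h-1}$$

give $\int_{|t|>T}\psi\,dt\le6\cdot9^{-h}$.

We claim that whenever $\operatorname{dist}(\zeta(t_0),\Gamma)\le\sigma/10$,

$$\int_{-T}^TF(t_0+t)\,dt+\frac1d\int\psi(t)F(t_0+t)\,dt\ge\sigma^3.\tag{14}$$

Integrating (14) over all such $t_0$ bounds their measure by $\sigma^{-3}(2T+1/d)\int F\,dt$. With (13), this proves the lemma. It remains to prove (14). Shift time so that $t_0=0$, and suppose that (14) fails.

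*Step 3: the trajectory stays near $\Gamma$.* Suppose that $\operatorname{dist}(\zeta,\Gamma)$ reaches $\sigma$ in $[-T,T]$. Then there is a subinterval $I$ on which this distance stays in $[\sigma/2,\sigma]$ and takes both extreme values. By (11), $F\ge\sigma/2$ on $I$, so $|I|\le2\sigma^2$. Therefore

$$\sigma/2\le\int_I|\dot\zeta|\,dt\le N|I|+\int_IE\,dt\le2N\sigma^2+\sigma^3,$$

which is false for large $h_0$. Thus $r(t)=\operatorname{dist}(\zeta(t),\Gamma)/\sigma$ satisfies

$$r\le1\ \text{ on }[-T,T],\qquad\int_{-T}^Tr\,dt\le\sigma^2.\tag{15}$$

*Step 4: the weak harmonic keeps its phase.* Define

$$a=\frac{q-c-j\dot q/\nu}\sigma,\qquad b=\frac{\ddot q+\nu^2(q-c)}\sigma .$$

Both are affine functions of $\zeta$ with Lipschitz constants $O(1/\sigma)$, and

$$\dot a=j\nu a-jb/\nu.\tag{16}$$

At the point of $\Gamma$ with phase $\theta=\nu t$, we have $|a-e^{j\theta}|\le2\eta$ and $b=-3\nu^2\eta\cos2\theta$. Compare $\zeta(t)$ with a nearest point of $\Gamma$. On $[-T,T]$ this gives $a=O(1)$ and

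$$b=-3\nu^2\eta\operatorname{Re}(a^2)+O(\eta^2+r).\tag{17}$$

At $t=0$ it gives $|a(0)|\ge1-2\eta-1/5\ge1/2$.

By (15)–(17), for $|t|\le T$,

$$|a(t)-a(0)e^{j\nu t}|\le C(\eta T+\sigma^2)\le C/h .$$

Put $b_0(t)=-3\nu^2\eta\operatorname{Re}\big(a(0)^2e^{2j\nu t}\big)$. Then $|b-b_0|\le C(\eta/h+r)$ on $[-T,T]$. Outside this interval, $|b-b_0|\le C(1+E)/\sigma$. The failure of (14) gives $\int\psi E\,dt\le d\sigma^3$. Using (15) and the bounds on $\psi$, we obtain

$$\int\psi|b-b_0|\,dt\le C\Big(\frac\eta h+d\sigma^2+\frac{9^{-h}}\sigma\Big)\le\frac{C\eta}h.\tag{18}$$

*Step 5: contradiction with the band limit.* The function $b$ is a constant plus an element of $\mathcal B$. So $\psi b$ has spectrum in $[-1-d/2,1+d/2]$. Since $2\nu\ge1+d$,

$$\int\psi\,b\,e^{-2j\nu t}dt=0 .$$

On the other hand, $\hat\psi(0)=1$ and $\hat\psi(4\nu)=0$, so

$$\Big|\int\psi\,b_0\,e^{-2j\nu t}dt\Big|=\tfrac32\nu^2\eta|a(0)|^2\ge\tfrac3{32}\eta .$$

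For large $h_0$ this contradicts (18). ∎

### C. Band passivity

Each level has at most $h^3$ curves of type B. By (11), (12) and Lemma 4, every $u\in\mathcal B$ satisfies

$$\langle u,y\rangle\ge\Big(1-\sum_{h\ge h_0}h^3\cdot3\gamma\cdot Ch^{16}e^h\Big)\int u^2D\,dt\ge\Big(1-C\sum_{h\ge h_0}h^{-2}\Big)\int u^2D\,dt .$$

This is non-negative for large $h_0$. We now fix $h_0$, and with it the system.

### D. The order of a certificate

Take a certificate of order $k$ and loss $\varepsilon$ in the extended class of Theorem 2. The state equation is linear, so $\int W\,dt$ is a quadratic form in $(\hat u,\hat y)$ with a Hermitian $2\times2$ symbol $\Pi(\omega)$. Condition (3), with $y$ arbitrary, implies $\Pi(\omega)\preceq0$ for $|\omega|\le1$. The entry $m=\Pi_{11}$ is a bounded rational function of $\omega^2$ of degree at most $K=k+2$.

Suppose that $\varepsilon\le\gamma/9$ at some level $h\ge h_0$. We apply (5) to the curves of that level, on which $2\le u\le3$.

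On a curve of type A, $y=0$ and $u$ is a constant plus a sinusoid of amplitude at least $\sigma$. The constant makes a non-positive contribution to the mean of $W$. Hence

$$-2\gamma/\sigma^2\le m(\omega(-X))\le0 .$$

On a curve of type B, $y=-\gamma$ is constant, and $\operatorname{mean}(2uy+\varepsilon u^2)\le-3\gamma$. The frequencies $0$ and $\nu$ make non-positive contributions to the mean of $W$. The only other component of $(u,y)$ is a sinusoid in $u$, of frequency $2\nu$ and amplitude at most $5\sigma\eta$. Hence

$$m(\omega(X))\ge\frac{6\gamma}{25\sigma^2\eta^2}\ge\frac\gamma{5\sigma^2\eta^2}.$$

Let $\rho(X)=\sigma^2m(\omega(X))/\gamma$. This is a non-constant rational function of degree at most $K$. It has no poles in $(-1,1)$ and is non-positive on $(-1,0)$. At every point of $\mathcal X_h$,

$$\rho(-X)\ge-2,\qquad\rho(X)\ge\frac1{5\eta^2}.$$

The equations $\rho(-X)=-3$ and $\rho(X)=1/(6\eta^2)$ have at most $2K$ solutions in total. By continuity, on all but at most $2K$ of the intervals between consecutive grid points,

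$$\Big|\frac{\rho(X)}{\rho(-X)}\Big|\ge\frac1{18\eta^2}\ge e^{2h}.$$

With respect to $dX/X$, each interval has measure $h^{-2}$, and their total measure is $h-1$. Lemma 3 gives

$$2h\big(h-1-2Kh^{-2}\big)\le\pi^2K .$$

Thus $2h(h-1)\le(\pi^2+4/h)K$. Multiplying by $1-1/h$ yields $2(h-1)^2\le\pi^2K$.

This inequality fails for $h=\max\{h_0,\lfloor\pi\sqrt{K/2}\rfloor+2\}$. At that level we must therefore have

$$\varepsilon>\frac\gamma9=\frac1{90}h^{-21}e^{-h}.$$

Since $h-\pi\sqrt{k/2}$ is bounded in $k$, the right-hand side is at least $c_*k^{-11}e^{-\pi\sqrt{k/2}}$ for some $c_*>0$. This proves Theorem 2. ∎
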